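# How Many Rounds Does a Run-Off Election Need? A Logarithmic Threshold for Provable Defense against Data Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Run-Off Election (ROE) improves certified robustness against data poisoning by replacing the majority vote of an ensemble with a two-round election. Its authors asked what further rounds can achieve. We study this question by giving each election its best base learners and comparing it with the best defense of any kind.

Suppose that each of $m$ classes corresponds to a convex set of data distributions, and that these sets are $\varepsilon$ apart in total variation. The best defense tolerates a poisoned fraction $\varepsilon/2$. We prove that run-offs have a threshold at $(1-o(1))\log_2 m$ rounds. With $\lceil\log_2 m\rceil$ rounds, they certify a fraction $\Theta_m(\varepsilon)$ on every such task. With at most $\log_2m-2\log_2\log_2m$ rounds, they certify only $\Theta_m(\varepsilon^2)$ on one explicit task, whatever the base learners and partition size. In particular, ROE can beat majority vote by an unbounded factor with three or four classes, but has the same worst-case order with six or more. We also determine how many extra logits can replace the missing rounds. Finally, we show that Condorcet rules are worst-case optimal, up to a factor $O(\sqrt{\log m})$ for small $\varepsilon$, among all ways of aggregating the models' rankings.

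## 1 Introduction

A poisoning attack alters training samples in order to change a prediction at test time. A certified defense proves a lower bound on the number of alterations required. Deep Partition Aggregation (DPA) (Levine & Feizi, 2021) obtains such a bound by training models on disjoint parts of the data and taking a majority vote. A poisoned sample reaches one model, so the margin of the vote is a certificate.

Rezaei et al. (2023) observed that this vote discards most of the logits layer. Their method, ROE, keeps the two leading classes and then lets every model choose between them. It certifies more test samples in their experiments, and they propose elections with more than two rounds as future work.

Experiments with fixed base models leave two questions open. Could a better base learner make the second round unnecessary? And does some number of rounds bring an ensemble close to the best possible defense?

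We answer both for *convex tasks*, in which the data distributions that make a given class correct form a convex set. This holds, for example, when the correct class minimizes an expected loss over a convex family of distributions. It also holds when the correct class is the one that annotators prefer to each of its rivals. Table 1 gives the results.

| Aggregation | Certified fraction of the training set | Result |
|---|---|---|
| Majority vote ($m\ge3$), ROE ($m\ge6$) | $\Theta_m(\varepsilon^2)$ | Thm. 4.2 |
| At most $\log_2m-2\log_2\log_2m$ rounds | $\Theta_m(\varepsilon^2)$ | Thm. 4.2 |
| $\lceil\log_2m\rceil$ rounds | $\Theta_m(\varepsilon)$ | Thm. 3.4 |
| Any number of rounds | $O(\varepsilon/m)$ | Thm. 4.9 |
| Any Condorcet rule | $\Omega(\varepsilon/\sqrt m)$ | Thm. 4.9 |
| Any function of the rankings | $O(\varepsilon\sqrt{\log m/m})$ | Thm. 4.9 |
| Best defense of any kind | $\varepsilon/2$ | Lemma 2.3 |

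*Table 1. Worst case over convex tasks with $m$ classes and small separation $\varepsilon$. Every ensemble uses its best base learners and partition size.*

**Technical challenges of the lower bound.** The base learners are unrestricted. They can make the vote counts of each round equal to essentially arbitrary statistics of the data, chosen according to which classes survived. A round can therefore use the identities of the survivors to pass information forward. Counting bits does not control this: eliminating $t$ of $m$ classes conveys about $t\log(m/t)$ bits.

Our main lemma shows that such a round is worth at most $\min\{t,m-t\}+\log_2m$ pairwise comparisons. The leading coefficient must be one. Classes that are known to be wrong but remain on the ballot can serve as workspace, and enough workspace reduces the number of rounds to $O(\log\log m)$ (Theorem 4.7).

**Scope.** Our bounds concern disjoint partitions and certificates that allow a poisoned model to vote arbitrarily, as in DPA and DPA+ROE. The learners we construct know the task and need not be efficient. The constants hidden in $\Theta_m$ can be exponentially large or small in a polynomial of $m$, so the threshold is a statement about small $\varepsilon$.

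**Contributions.**

1. We prove that $(1-o(1))\log_2m$ rounds are necessary and sufficient for a run-off to match the best defense up to a factor independent of $\varepsilon$.
2. We show that for fixed $r\ge2$, the same is possible in $r$ rounds if and only if the models have $\Omega(m^{1+1/(2^{r-1}-1)})$ logits.
3. We show that every run-off loses a factor $\Omega(m)$ on some task, while the best aggregation of rankings loses $\tilde\Theta(\sqrt m)$.

### 1.1 Related work

Finite Aggregation (Wang et al., 2022a) extends DPA to overlapping partitions. Wang et al. (2022b) conjecture that tolerable poisoning is governed by sample complexity, which would make majority vote asymptotically optimal. Mohgaonkar et al. (2026) strengthen ensemble certificates by analyzing the base models themselves; our lower bounds do not cover such white-box certificates. We know of no earlier bound relating the number of run-off rounds to the best attainable certificate.

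The closest theory concerns information aggregation in a single round. Chierichetti & Kleinberg (2014) show how plurality voting can identify one of several known signal distributions. Barelli et al. (2022) use separating hyperplanes to characterize when a one-round election can select the correct alternative. Smith (1973) shows that, among run-offs built from positional scores, consistency with the Condorcet winner requires Borda scores. Our lower bound allows arbitrary affine scores that need not treat the classes symmetrically.

Several tools are borrowed. Pairwise tests between convex sets go back to Le Cam (1973). Lemma 3.2 is a form of Saari's (1989) theorem that plurality outcomes on different subsets can be prescribed independently. The exponent in Theorem 4.7 and the use of Turán's theorem come from parallel maximum finding (Valiant, 1975; Häggkvist & Hell, 1980). Theorem 4.9(b) uses the argument of Spencer (1971) and Alon (2002). Theorem 4.9(c) is a standard type of communication bound; see Pensia et al. (2022) for testing under communication constraints.

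## 2 Preliminaries

**Notation.** We write $[m]=\{1,\dots,m\}$ for the classes and assume $m\ge3$. Training samples lie in a finite set $\mathcal Z$. We fix a test input and omit it from the notation. Total variation distance is denoted by $\mathrm{TV}$.

**Definition 2.1 (Convex task).** A convex task consists of nonempty compact convex sets $\mathcal P_1,\dots,\mathcal P_m$ of distributions on $\mathcal Z$. Class $c$ is correct when the training set consists of $N$ independent samples from some $P\in\mathcal P_c$. The *separation* of the task is
$$\varepsilon=\min\{\mathrm{TV}(P,Q):P\in\mathcal P_a,\ Q\in\mathcal P_b,\ a\ne b\},$$
which we assume to be positive.

**Threat model.** The adversary sees the training set and all random seeds, and may replace samples. A *prediction certificate* is a lower bound on the number of replacements needed to change the prediction.

**Ensembles.** An ensemble splits the data into $k$ parts of $n=\lfloor N/k\rfloor$ samples. Each part is given to an arbitrary base learner with its own independent seed. The learner returns a *ballot*, which names one class in every nonempty set $A\subseteq[m]$.

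A ballot is *ranked* if it always names the class of $A$ with the largest logit, as in ROE. We also consider *free* ballots, whose choices on different sets may be unrelated. These model a separate classifier for each set of classes. Results hold for both types unless stated otherwise.

The *share* of $c$ in $A$ is the fraction of ballots that name $c$ in $A$. The certificate of an ensemble is the least number of ballots that must be replaced, by ballots of the same type, to change its prediction. This is the largest certificate available when a poisoned model may vote arbitrarily.

**Definition 2.2 (Rate).** A family of defenses achieves $\alpha$ on a task if, for every large enough $N$, some member has the following property. For every $c$ and $P\in\mathcal P_c$, with probability at least $2/3$ it predicts $c$ with a certificate of at least $\alpha N$. The *rate* is the supremum of $0$ and all such $\alpha$. The rate of an aggregation rule allows every choice of $k$ and of the base learners.

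The following standard facts are proved in Appendix A.1.

**Lemma 2.3.** *Consider a convex task with separation $\varepsilon$.*

1. *There are functions $\varphi_{ab}=-\varphi_{ba}:\mathcal Z\to[-1,1]$ such that $\mathbb E_P\varphi_{ab}\ge\varepsilon/2$ for all $a\neq b$ and $P\in\mathcal P_a$.*
2. *The family of all defenses has rate $\varepsilon/2$.*

## 3 Proposed method: halving run-off

### 3.1 Multi-round run-off

An $r$-round run-off has a *schedule* $m=m_0>m_1>\dots>m_r=1$. It starts from $A_0=[m]$. In round $t$, the $m_t$ classes with the largest shares in $A_{t-1}$ survive and form $A_t$. Ties favor the smaller index. The prediction is the class in $A_r$.

Majority vote has schedule $(m,1)$, and ROE has schedule $(m,2,1)$. The *halving run-off* uses $m_t=\lceil m_{t-1}/2\rceil$ and has $\lceil\log_2m\rceil$ rounds.

Training each model on enough data to be accurate gives a baseline, proved in Appendix A.1.

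**Lemma 3.1.** *On every convex task, every run-off has rate $\Omega(\varepsilon^2/\log m)$.*

### 3.2 Choice of base learners

To improve on this, we use one sample per model. A single ranking must then supply useful votes for every set of survivors that the adversary could produce. The next lemma, proved in Appendix A.2, shows that these demands do not conflict.

**Lemma 3.2.** *There is $\delta=\delta(m)>0$ with the following property. For any functions $g_{A,c}:\mathcal Z\to[-1,1]$, indexed by $c\in A\subseteq[m]$, there is a single-sample learner under which the expected share of $c$ in $A$ is*
$$\sigma_A+\delta\,\mathbb E_P\,g_{A,c}$$
*for every $P$. Here $\sigma_A=\sigma_A(P)$ does not depend on $c$. For free ballots, one can take $\delta=1/(2m)$.*

We say that $A$ *holds $p$ matches* if it contains $p$ disjoint pairs $\{u,v\}$ with $g_{A,u}=-g_{A,v}$, and $g_{A,c}=1$ for each unpaired class. For the halving run-off, we divide each set $A$ into $\lfloor|A|/2\rfloor$ pairs and at most one unpaired class. For a pair $\{a,b\}$, we take $g_{A,a}=\varphi_{ab}$ and $g_{A,b}=\varphi_{ba}$.

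### 3.3 Calculating the certificate

A match between two wrong classes may be tied. The adversary can then cheaply eliminate both of them, or neither. The certificate must therefore hold without knowing who survives. Both statements below are proved in Appendix A.2.

**Lemma 3.3.** *Suppose that $A$ holds $p$ matches, the round eliminates $p$ classes, and every share differs from its expectation by less than $\delta\varepsilon/4$. Then every class with $\mathbb E_Pg_{A,c}\ge\varepsilon/2$ survives, and every class with $\mathbb E_Pg_{A,c}\le-\varepsilon/2$ is eliminated.*

**Theorem 3.4 (Logarithmically many rounds suffice).** *On every convex task, the halving run-off has rate at least $\delta(m)\varepsilon/4$. With free ballots, its rate is at least $\varepsilon/(8m)$.*

## 4 Limits of run-off elections

### 4.1 The threshold

In our hard task, each sample records one annotator's pairwise judgments.

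**Definition 4.1 (Comparison task).** A sample $z$ has a sign $z_{ab}=-z_{ba}\in\{\pm1\}$ for each pair of classes. For $0<\varepsilon\le1$, let
$$\mathcal P_c=\{P:\mathbb E_Pz_{cb}\ge\varepsilon\text{ for all }b\ne c\}.$$

This task is convex and has separation $\varepsilon$ (Appendix A.1).

**Theorem 4.2 (Logarithmically many rounds are necessary).** *Let $\lambda=\lfloor\log_2m\rfloor-1$. On the comparison task, an $r$-round run-off has rate at most $m^{O(mr)}\varepsilon^2$ unless its schedule satisfies*
$$m_{t-1}\le2m_t+t\lambda\qquad\text{for all }t\in[r].\tag{1}$$
*Condition (1) fails for majority vote, for ROE when $m\ge6$, and for every schedule with $r\le\log_2m-2\log_2\log_2m$.*

For $m\in\{3,4\}$, ROE is the halving run-off. Its rate on this task is then $\Theta(\varepsilon)$, while the best majority vote has rate $\Theta(\varepsilon^2)$. So no base learner can replace the second round.

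The proof has two steps. First, we replace the expected shares by affine functions. Below, $h$ is an antisymmetric $m\times m$ matrix with coordinates $(h_{ab})_{a<b}$. We call $c$ an *$\varepsilon$-winner* of $h$ if $h_{cb}\ge\varepsilon$ for all $b\neq c$. For later use, we allow $M\ge m$ candidates on the ballot. Theorem 4.2 is the case $M=m$.

**Definition 4.3 (Affine run-off).** An affine run-off is a run-off in which the share of $c$ in $A$ is replaced by an arbitrary affine function $s_{A,c}(h)$. It *fails within $\rho$* if some $h$ with $\|h\|_\infty\le\rho$ has an $\varepsilon$-winner that is not elected.

**Lemma 4.4 (Reduction).** *If every affine run-off with a given schedule fails within $\rho$, then the run-off with that schedule has rate at most $M^4\rho^2$ on the comparison task.*

Second, we fix $h$ gradually, keeping as many classes as possible able to win.

**Definition 4.5 (Box).** A box has a nonempty *live set* $I\subseteq[m]$, a radius $\rho>0$ and a center $h^\circ$. The center satisfies $h^\circ_{ab}=0$ for $a,b\in I$, and $h^\circ_{ab}\ge\rho$ for $a\in I$, $b\notin I$. The box consists of all $h$ with $|h_{ab}|\le\rho$ for $a,b\in I$ that agree with $h^\circ$ in the other coordinates.

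If $\rho\ge\varepsilon$, each live class is an $\varepsilon$-winner somewhere in the box. Put $\theta=1/(2M^5)$.

**Lemma 4.6 (One round).** *Let $(s_c)_{c\in A}$ be affine functions, and let $1\le K<|A|\le M$. Every box with live set $I$ and radius $\rho$ contains a box on which the set of the $K$ highest candidates is constant. The new box has radius at least $\theta^{|A|}\rho$, and its live set $I'\subseteq I$ satisfies*
$$|I\setminus I'|\le\min\{K,|A|-K\}+\lfloor\log_2|A|\rfloor-1.$$

The term $|A|-K$ shows that almost all survivors stay live. The term $K$ then shows that about half of them must be kept. Appendices A.3–A.5 give the proofs.

### 4.2 Trading logits for rounds

Suppose that the models have $M\ge m$ logits. The $M-m$ *auxiliary classes* take part in the election, so that $m_0=M$, but they are never correct.

**Theorem 4.7.** *Let $r\ge2$ and $\beta=1+1/(2^{r-1}-1)$.*

*(a) If $M\ge4r\,m^\beta$, some run-off with at most $r$ rounds has rate at least $\delta(M)\varepsilon/4$ on every convex task.*

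*(b) If $M<m^\beta/6$, every run-off with at most $r$ rounds has rate at most $M^{O(r)}\varepsilon^2$ on the comparison task.*

Two rounds therefore need $\Theta(m^2)$ logits, while $\log_2\log_2m+O(1)$ rounds need only $O(m\log\log m)$. With $M=m\ge7$, part (b) also bounds the rate of ROE by $m^{O(1)}\varepsilon^2$.

Part (b) uses a variant of Lemma 4.6 that fixes the whole order of the scores. Both results are proved in Appendix A.6.

**Lemma 4.8.** *Given at most $M$ affine functions, every box with $\ell$ live classes and radius $\rho$ contains a box on which their order is constant. The new box has radius $\theta\rho$ and at least $\ell^2/(3M)$ live classes.*

### 4.3 Effect of the number of classes

We return to $M=m$ and ask how small the remaining loss can be. A *Condorcet rule* elects a class whenever, against each rival, a strict majority of ballots rank that class higher. The next theorem is proved in Appendix A.7.

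**Theorem 4.9.**

*(a) For $\varepsilon\le m^{-2}$, there is a convex task with separation $\varepsilon$ on which every run-off has rate at most $6\varepsilon/m$.*

*(b) On every convex task, every Condorcet rule on ranked ballots has rate at least $\varepsilon/(48\sqrt m)$.*

*(c) On the comparison task, every rule on ranked ballots has rate at most $\varepsilon\sqrt{8\ln m/m}+2m\varepsilon^2$.*

For free ballots, part (a) matches Theorem 3.4 up to a factor of $48$. For $\varepsilon\le m^{-2}$, rounds beyond $\lceil\log_2m\rceil$ thus improve the worst-case rate by at most an absolute constant.

## 5 Conclusion

On convex tasks, extra rounds change the worst-case certified fraction from order $\varepsilon^2$ to order $\varepsilon$, and the change occurs at about $\log_2m$ rounds. A round that discards much more than half of the classes, as the first round of ROE does when $m$ is large, forfeits this improvement. Using all pairwise comparisons avoids the loss and is nearly the best use of the rankings.

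Our bounds leave a window of about $2\log_2\log_2m$ rounds, and we do not know whether $r$ rounds handle exactly $2^r$ classes. We also do not know whether the constants for ranked ballots in Theorems 3.4 and 4.2 can be made polynomial in $m$. Overlapping partitions and nonconvex tasks are not treated here.

## References

- Alon, N. Voting paradoxes and digraphs realizations. *Advances in Applied Mathematics*, 2002.
- Barelli, P., Bhattacharya, S., and Siga, L. Full information equivalence in large elections. *Econometrica*, 2022.
- Chierichetti, F. and Kleinberg, J. Voting with limited information and many alternatives. *SIAM Journal on Computing*, 2014.
- Häggkvist, R. and Hell, P. Graphs and parallel comparison algorithms. *Congressus Numerantium*, 1980.
- Le Cam, L. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1973.
- Levine, A. and Feizi, S. Deep partition aggregation: Provable defenses against general poisoning attacks. *ICLR*, 2021.
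- Mohgaonkar, A., Gosch, L., Sabanayagam, M., Ghoshdastidar, D., and Günnemann, S. Exact certification of neural networks and partition aggregation ensembles against label poisoning. arXiv:2604.11416, 2026.
- Pensia, A., Jog, V., and Loh, P.-L. Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities. arXiv:2206.02765, 2022.
- Rezaei, K., Banihashem, K., Chegini, A., and Feizi, S. Run-off election: Improved provable defense against data poisoning attacks. *ICML*, 2023.
- Saari, D. G. A dictionary for voting paradoxes. *Journal of Economic Theory*, 1989.
- Smith, J. H. Aggregation of preferences with variable electorate. *Econometrica*, 1973.
- Spencer, J. Optimal ranking of tournaments. *Networks*, 1971.
- Valiant, L. G. Parallelism in comparison problems. *SIAM Journal on Computing*, 1975.
- Wang, W., Levine, A., and Feizi, S. Improved certified defenses against data poisoning with (deterministic) finite aggregation. *ICML*, 2022a.
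- Wang, W., Levine, A., and Feizi, S. Lethal dose conjecture on data poisoning. *NeurIPS*, 2022b.

## A Proofs

### A.1 Preliminaries

The certificate of a run-off is at most $k$, so achieving a positive rate requires $k\to\infty$. Ballots are independent and there are finitely many shares. By Hoeffding's inequality, all shares are then within $o(1)$ of their expectations with probability $1-o(1)$. This holds uniformly over distributions and learners, and we use it throughout.

**Proof of Lemma 2.3.** Fix $a<b$. By the minimax theorem, some $\psi:\mathcal Z\to[-1,1]$ satisfies $\mathbb E_P\psi-\mathbb E_Q\psi\ge2\varepsilon$ for all $P\in\mathcal P_a$ and $Q\in\mathcal P_b$. Choose $u\in[-1,1]$ such that $\mathbb E_P\psi\ge u+\varepsilon$ and $\mathbb E_Q\psi\le u-\varepsilon$ for all these distributions. Then $\varphi_{ab}=(\psi-u)/2$ proves part 1.

For part 2, predict a class $c$ for which the empirical mean of every $\varphi_{cb}$ is positive. There is at most one such class. Each $\varphi_{cb}$ takes values in an interval of length one, so a replacement changes its mean by at most $1/N$. This achieves every $\alpha<\varepsilon/2$.

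Conversely, take two distributions at distance $\varepsilon$ with different correct classes. Couple their training sets so that they differ in $(\varepsilon+o(1))N$ positions with probability $1-o(1)$. If $\alpha>\varepsilon/2$ were achieved, both predictions would be correct and certified with probability at least $1/3$. A training set halfway between them would then receive two predictions. ∎

**Proof of Lemma 3.1.** Give each model $n=\lceil8\varepsilon^{-2}\ln(10m)\rceil$ samples, and let it rank first the class selected in the preceding proof. By Hoeffding's inequality, it errs with probability at most $me^{-n\varepsilon^2/8}\le0.1$. A class ranked first on more than half of the ballots wins every run-off. The rate is therefore at least $0.4/n$. ∎

For the comparison task, let $P_h$ have independent coordinates $(z_{ab})_{a<b}$ with means $h_{ab}$. For a pair $\{a,b\}$, define $h^\pm$ by
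$$h^\pm_{ab}=\pm\varepsilon,\qquad h^\pm_{ac}=h^\pm_{bc}=\varepsilon\quad(c\ne a,b),\tag{2}$$
with all remaining coordinates zero. Then $P_{h^+}\in\mathcal P_a$ and $P_{h^-}\in\mathcal P_b$ are at distance $\varepsilon$. No members of these two sets are closer, since their means of $z_{ab}$ differ by at least $2\varepsilon$. Thus the separation is $\varepsilon$.

For $n$ samples and a pair $e$, let $S_e$ be the sum of their $e$-th coordinates.

**Lemma A.1.** *Let $\kappa=n\|h\|_2^2\le1$. The density of $P_h^n$ with respect to $P_0^n$ equals $1+\sum_eh_eS_e+R$, where $\mathbb E_0|R|\le\kappa$.*

*Proof.* The density is $\prod_{i,e}(1+h_ez_{i,e})$. Its monomials are orthonormal under $P_0^n$, so
$$\mathbb E_0R^2=\prod_e(1+h_e^2)^n-1-\kappa\le e^\kappa-1-\kappa\le\kappa^2.\qquad∎$$

### A.2 Proof of Theorem 3.4

**Proof of Lemma 3.2.** Put $f_{A,c}=g_{A,c}-|A|^{-1}\sum_{b\in A}g_{A,b}$. It suffices that, on sample $z$, the ballot names $c$ in $A$ with probability $1/|A|+\delta f_{A,c}(z)$. Since $|f_{A,c}|\le2$, free ballots can do this with $\delta=1/(2m)$.

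For ranked ballots, let $T$ be the linear map from signed measures of total mass zero on rankings to their arrays of shares. We claim that its image contains every array $(f_{A,c})$ with $\sum_{c\in A}f_{A,c}=0$ for all $A$.

Fix distinct $a,b\in A$. Let $\pi$ list the classes outside $A$, then $a$, then $b$, then the rest of $A$. Let $\pi'$ swap $a$ and $b$. These rankings vote differently only on subsets of $A$. On $A$ itself, their difference moves one vote from $b$ to $a$. Linear combinations of such differences can therefore set the shares on $A$ while disturbing only its proper subsets. Treating the sets in decreasing order of size proves the claim.

Fix a linear right inverse $T^{-1}$. For $\delta$ small enough in terms of $m$, the uniform distribution on rankings plus $\delta T^{-1}f(z)$ is a probability distribution for every admissible $f(z)$. The learner samples from it. ∎

**Proof of Lemma 3.3.** Each match contains a class with expected share at most $\sigma_A$. A class with $\mathbb E_Pg_{A,c}\ge\varepsilon/2$ leads these $p$ classes by at least $\delta\varepsilon/2$ in expectation. It is strictly ahead of them in the actual count, so it survives.

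Likewise, at least $|A|-p$ classes have expected share at least $\sigma_A$. A class with $\mathbb E_Pg_{A,c}\le-\varepsilon/2$ is strictly behind all of them, so it is eliminated. ∎

**Proof of Theorem 3.4.** Use $k=N$ and the learner of Section 3.2, and fix $\alpha<\delta\varepsilon/4$. With probability $1-o(1)$, after any replacement of at most $\alpha N$ ballots, every share differs from its clean expectation by less than $\delta\varepsilon/4$. The correct class $c$ has $\mathbb E_Pg_{A,c}\ge\varepsilon/2$ in every set $A$ that contains it. By Lemma 3.3, it survives every round. ∎

### A.3 Proof of Lemma 4.4

We may assume $\rho\le1$. Fix $N$, $k$ and the learners. The expected share of $c$ in $A$ under $P_h$ is a polynomial in $h$. Let $s_{A,c}$ be its affine part.

These functions define an affine run-off. By assumption, it fails at some $h$ with $\|h\|_\infty\le\rho$. Let $A_0\supset\dots\supset A_r$ be its run at $h$. Then $P_h$ belongs to the task, and $A_r$ does not contain the correct class.

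Give each candidate the weight $w_c=|\{t\ge0:c\in A_t\}|$, which is at most $M$. Let $\nu$ be the distribution on rankings obtained by drawing candidates without replacement, with probabilities proportional to these weights. Under $\nu$, the expected share of $c$ in $A$ is $w_c/\sum_{b\in A}w_b$. Hence, within $A_{t-1}$, each member of $A_t$ leads each nonmember by at least $M^{-2}$.

Fix a small constant $\xi>0$, and put $\kappa=n\|h\|_2^2$ and $\eta=M^2(2\kappa+\xi)$. We show that, with probability $1-o(1)$ under $P_h$, the prediction is wrong or its certificate is at most $(\eta+\xi)k$. This is immediate if $\eta>1$.

Otherwise $\kappa\le1$, and by Lemma A.1 each expected share is within $\kappa$ of $s_{A,c}(h)$. Replace each ballot independently, with probability $\eta$, by a draw from $\nu$. Within $A_{t-1}$, the expected lead of a member of $A_t$ over a nonmember is now at least
$$-2\kappa+\eta/M^2=\xi.$$
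With probability $1-o(1)$, all these leads are positive and at most $(\eta+\xi)k$ ballots were replaced. The election then follows $A_0,\dots,A_r$ and returns a wrong class.

Finally, $\kappa k\le N\|h\|_2^2\le NM^2\rho^2/2$. The rate is thus at most $M^4\rho^2+(M^2+1)\xi$. Let $\xi\to0$. ∎

### A.4 Proof of Lemma 4.6

Assume $|A|-K\le K$. The other case follows by exchanging high and low throughout.

We maintain a box and a partition $A=U\cup G\cup L$, starting with $G=A$. The invariant has two parts:

- Throughout the box, scores in $U$ strictly exceed those in $G\cup L$, and scores in $G$ strictly exceed those in $L$.
- $|U|\le K$ and $|L|\le|A|-K$.

Let $y=|A|-K-|L|$ be the number of eliminations still to be decided. Suppose that $G$ splits into two nonempty parts, with $G_{\rm hi}$ strictly above $G_{\rm lo}$ throughout the box. If $|G_{\rm lo}|\le y$, we move $G_{\rm lo}$ into $L$. Otherwise we move $G_{\rm hi}$ into $U$. This *update* preserves the invariant and makes $G$ smaller.

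Call a coordinate *live* if both of its classes are live. Let $\tau$ be the largest absolute coefficient of a live coordinate in any difference $s_c-s_{c'}$ with $c,c'\in G$. Set $\tau=0$ if there are no live coordinates.

We stop if $y=0$, $|U|=K$ or $\tau=0$. In the first two cases, the top $K$ candidates are determined. In the third, all differences within $G$ are constant on the box, and ties are broken by index, so they are again determined.

Otherwise, let $\rho$ be the current radius and put $\Delta=M^2\theta\tau\rho$. Moving each live coordinate by at most $\theta\rho$ changes a difference within $G$ by at most $\Delta$. Sort $G$ by the scores at the center.

**Case 1: two consecutive scores differ by more than $\Delta$.** Keep the center and the live set, and reduce the radius to $\theta\rho$. The gap stays positive on the new box. Split $G$ there and update.

**Case 2: there is no such gap.** At the center, all scores in $G$ are within $(M-1)\Delta$ of each other. Choose a live coordinate $h_{ab}$ that attains $\tau$, and sort $G$ by the coefficient of $h_{ab}$. Two consecutive coefficients differ by at least $\tau/M$. Split $G$ between them.

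Consider the following box. Remove $b$ from the live set, fix $h_{ab}=\rho$, fix $h_{cb}=\theta\rho$ for every other live $c$, and use radius $\theta\rho$. This satisfies Definition 4.5 and lies inside the current box. On it, the part with the larger coefficients leads the other part by at least
$$\frac{\tau\rho}{M}-(M-1)\Delta-\Delta=\tau\rho\left(\frac1M-M^3\theta\right)>0.$$
Exchanging the roles of $a$ and $b$ gives a box on which the two parts appear in the opposite order. Choose the box in which the smaller part is lower, and update.

Only Case 2 loses a live class, and it loses exactly one. Each such step has one of two effects:

- It decreases $y$. This happens at most $|A|-K$ times.
- It replaces $G$ by a part of at most half its size that has more than $y\ge1$ elements. This happens at most $\lfloor\log_2|A|\rfloor-1$ times.

This gives the bound on $|I\setminus I'|$. Every step shrinks $G$ and multiplies the radius by $\theta$, which gives the bound on the radius. ∎

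### A.5 Proof of Theorem 4.2

Put $\rho_0=\varepsilon\theta^{-mr}$. Suppose that some affine run-off with the given schedule does not fail within $\rho_0$. We show that (1) holds.

Start with the box that has live set $[m]$, center $0$ and radius $\rho_0$. Apply Lemma 4.6 to each round in turn. After round $t$, we have a box of radius at least $\varepsilon$ on which $A_1,\dots,A_t$ are constant. Let $\ell_t$ be its number of live classes. Each of them is an $\varepsilon$-winner somewhere in the box, so it must belong to $A_t$. Therefore
$$m_t\ \ge\ \ell_t\ \ge\ \ell_{t-1}-\min\{m_t,\ m_{t-1}-m_t\}-\lambda.$$

The second term of the minimum gives $\ell_t\ge m_t-t\lambda$ by induction. The first term then gives
$$m_t\ge m_{t-1}-(t-1)\lambda-m_t-\lambda,$$
which is (1).

So if (1) fails, every affine run-off with this schedule fails within $\rho_0$. By Lemma 4.4, the rate is at most $m^4\rho_0^2=m^{O(mr)}\varepsilon^2$.

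For majority vote, (1) requires $m\le2+\lambda$, which is false for $m\ge3$. For ROE, it requires $m\le4+\lambda$, which is false for $m\ge6$. In general, iterating (1) gives
$$m\le2^r+\lambda\sum_{t=1}^rt2^{t-1}\le2^r(1+r\lambda)\le r2^r\log_2m.$$
If $r\le\log_2m-2\log_2\log_2m$, the right side is at most $mr/\log_2m<m$, a contradiction. ∎

### A.6 Proof of Theorem 4.7

**Proof of Lemma 4.8.** Restrict the coefficient vectors of all score differences to the live coordinates. They span a space $W$ of dimension $d<M$. If $d=0$, it suffices to reduce the radius.

Otherwise, write a basis of $W$ as the rows of a matrix. Choose a set $F$ of $d$ columns whose determinant is largest in absolute value. By Cramer's rule, each column is a combination of these columns with coefficients in $[-1,1]$. Hence
$$\max_{e\in F}|w_e|\ge\|w\|_\infty/M\qquad\text{for all }w\in W.$$

View $F$ as a graph on the live set $I$. By Turán's theorem, it has an independent set $I'$ of size at least $\ell^2/(\ell+2d)\ge\ell^2/(3M)$.

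We choose a new center at random. Each pair in $I$ that is not contained in $I'$ receives an independent uniform value in $[\rho/2,\rho]$. It is oriented in favor of its member of $I'$, if there is one, and arbitrarily otherwise. These pairs include all of $F$.

Consider a score difference whose live coefficient vector $w$ is nonzero. Condition on all random values except that of the best pair in $F$. The difference at the new center is then uniform on an interval of length at least $\|w\|_\infty\rho/(2M)$. So its absolute value is at most $M^2\theta\rho\|w\|_\infty$ with probability at most $4M^3\theta=2/M^2$.

There are fewer than $M^2/2$ differences, so some center avoids all these events. On the box with this center, live set $I'$ and radius $\theta\rho$, none of these differences changes sign. Differences with $w=0$ are constant. ∎

**Proof of part (b).** Put $q=2^{r-1}$ and $\rho_0=\varepsilon\theta^{-(r+2)}$. Suppose that an affine run-off does not fail within $\rho_0$. Start with the box that has live set $[m]$, center $0$ and radius $\rho_0$, and apply Lemma 4.8 to every round except the last.

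The hypothesis says that $(6M)^{q-1}<m^q$. The number of live classes is therefore at least
$$3M\left(\frac m{3M}\right)^q=\frac{m^q}{(3M)^{q-1}}>2^{q-1}\ge2.$$
All of them must reach the last round.

Apply Lemma 4.6 with $K=1$ to the last-round scores of three of them. At most one live class is lost, and the radius stays at least $\varepsilon$. One fixed class of the three now precedes the other two throughout the box. At least one of those two is still live, and it is not elected at a point where it is an $\varepsilon$-winner. This is a contradiction. Lemma 4.4 now bounds the rate by $M^4\rho_0^2=M^{O(r)}\varepsilon^2$. ∎

**Proof of part (a).** Let $s=\lceil m^{\beta-1}\rceil\le2m^{\beta-1}$. We simulate a tournament with $r-1$ stages. Stage $t$ divides its contenders into groups of size $s_t=s^{2^{t-1}}$, with at most one smaller group, and compares all pairs within each group. From each group it advances a contender that won all its comparisons, or the first contender if there is none.

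Stage $t$ starts with $\lceil ms/s_t\rceil$ contenders, and one champion remains after stage $r-1$. If a stage has at least two contenders, it has at most $2ms/s_t$ of them. It therefore makes a fixed number $p_t\le ms$ of comparisons. We omit stages with one contender.

Reserve two auxiliary classes $u,v$ for each comparison. This needs at most $m+2(r-1)ms\le4rm^\beta$ logits in total. Round $t$ holds $p_t$ matches and eliminates $p_t$ classes. To compare $a$ with $b$, it uses $g_{A,u}=\varphi_{ab}=-g_{A,v}$, and we declare $a$ the winner exactly when $u$ survives. All other survivors have $g_{A,c}=1$.

As in Appendix A.2, assume that every share differs from its expectation by less than $\delta(M)\varepsilon/4$. By Lemma 3.3, unpaired classes survive. The current set $A$ thus records all earlier results, so the next comparisons are a function of $A$. On sets that cannot arise, define $g$ arbitrarily.

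By the same lemma, the correct class wins each of its comparisons and becomes the champion. In the last round, give the champion $g_{A,c}=1$ and every other class $g_{A,c}=-1$. The champion is then elected. Lemma 3.2 supplies the learner. ∎

### A.7 Proof of Theorem 4.9

**Part (a).** Let $\mathcal Z=\{\pm1\}^m$ and $\mathcal P_c=\{Q_c\}$, where $Q_c$ has density $1+2\varepsilon z_c$ with respect to the uniform distribution. All pairwise distances equal $\varepsilon$.

Fix the learners. Let $s^0_b$ be the expected first-round share of $b$ under uniform data, and let $c$ minimize it, so that $s_c^0\le1/m$. Write $s_b$ for the expected first-round shares under $Q_c$.

If $2\varepsilon n\le1$, the density of $Q_c^n$ lies in $[1-2\varepsilon n,\,1+4\varepsilon n]$. For every $b$,
$$k(s_c-s_b)\le6\varepsilon nk\,s_c^0\le6\varepsilon N/m.$$

If $2\varepsilon n>1$, we use that the distance from $Q_c^n$ to the uniform distribution is at most
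$$\min\left\{1,\ \tfrac12\sqrt{(1+4\varepsilon^2)^n-1}\right\}\le2\varepsilon\sqrt n.$$
Then $k(s_c-s_b)\le4\varepsilon N/\sqrt n\le6\varepsilon^{3/2}N\le6\varepsilon N/m$.

In both cases, with probability $1-o(1)$, class $c$ leads each rival by at most $(6\varepsilon/m+o(1))N$ votes. Move votes away from $c$ until it is strictly last or has none. In the latter case, change at most $m$ more ballots so that each rival has a vote. Class $c$ is then eliminated in the first round. ∎

**Part (b).** For a ranking $\pi$, let $\pi_{ab}=1$ if $a$ is above $b$, and $\pi_{ab}=-1$ if $b$ is above $a$. We claim that for every antisymmetric $H$ with entries in $[-1,1]$, some random ranking satisfies
$$\mathbb E\,\pi_{ab}=H_{ab}/(12\sqrt m)\qquad\text{for all }a\neq b.$$
By convex separation, it suffices to show that every antisymmetric $W$ has a ranking with $\sum_{a<b}W_{ab}\pi_{ab}\ge\|W\|_1/(12\sqrt m)$, where $\|W\|_1=\sum_{a<b}|W_{ab}|$.

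Choose a cut $(X,Y)$ of $[m]$ that carries at least half of $\|W\|_1$. For independent uniform signs $\zeta_b$, the Khintchine inequality gives $\mathbb E|\sum_b\zeta_bv_b|\ge\|v\|_2/\sqrt2\ge\|v\|_1/\sqrt{2m}$. Hence some signs satisfy
$$\sum_{a\in X}\Big|\sum_{b\in Y}\zeta_bW_{ab}\Big|\ge\frac{\|W\|_1}{2\sqrt{2m}}.$$
Split $Y$ by $\zeta_b$, and split $X$ by the sign of the inner sum. One of the four resulting blocks, with its sides exchanged if necessary, gives disjoint sets $X',Y'$ with
$$\sum_{a\in X',\,b\in Y'}W_{ab}\ge\frac{\|W\|_1}{8\sqrt{2m}}\ge\frac{\|W\|_1}{12\sqrt m}.$$

Rank $X'$ directly above $Y'$. Put the remaining classes all above or all below by a fair coin, and order each of the three groups uniformly at random. Only pairs between $X'$ and $Y'$ have a nonzero expected sign, which proves the claim.

Now use $k=N$ and apply the claim to $H_{ab}=\varphi_{ab}(z)$. The correct class $c$ has $\mathbb E\,\pi_{cb}\ge\varepsilon/(24\sqrt m)$ for every rival $b$. Replacing a ballot changes each pairwise total by at most two, so the rate is at least $\varepsilon/(48\sqrt m)$. ∎

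**Part (c).** Let $\pi$ be the ranking returned by one learner, and take expectations under $P_0^n$ and the learner's seed. For every unit vector $v$, we have $\mathbb Ee^{t\langle v,S\rangle}\le e^{nt^2/2}$. By Jensen's inequality, any event $E$ of probability $p>0$ satisfies
$$t\,\langle v,\mathbb E[S\mid E]\rangle\le\ln(1/p)+nt^2/2.$$
Optimizing over $t$ and $v$ gives $\|\mathbb E[S\mid E]\|_2^2\le2n\ln(1/p)$.

The ranking has entropy at most $m\ln m$, so $\mathbb E\|\mathbb E[S\mid\pi]\|_2^2\le2nm\ln m$. There are at least $m^2/4$ pairs. By Cauchy–Schwarz, the average of $\mathbb E|\mathbb E[S_e\mid\pi]|$ over pairs $e$ is at most $\sqrt{8n\ln m/m}$.

For a pair $e$, consider the matrices $h^\pm$ from (2). They differ only at $e$, and $\|h^\pm\|_2^2\le2m\varepsilon^2$. By Lemma A.1, the distance between the two distributions of $\pi$ is at most
$$\varepsilon\,\mathbb E\big|\mathbb E[S_e\mid\pi]\big|+2mn\varepsilon^2.$$
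This bound holds trivially if its last term exceeds one.

Sum over the $k$ learners and choose the best pair $e$. Since $k\sqrt n\le kn\le N$, the distances add up to at most $\alpha_0N$, where $\alpha_0=\varepsilon\sqrt{8\ln m/m}+2m\varepsilon^2$.

Couple the two ballots of each learner optimally, independently across learners. With probability $1-o(1)$, the two lists of ballots differ in at most $(\alpha_0+o(1))N$ places. If some $\alpha>\alpha_0$ were achieved, then with probability at least $1/3$ the two lists would elect different classes, each with a certificate of at least $\alpha N$. This is a contradiction. ∎
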